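\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\D}{\mathcal D}
\newcommand{\Z}{\mathcal Z}
\newcommand{\M}{\mathcal M}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}

\begin{document}

\title{Global Mean-Variance Optimization in Markov Decision Processes
Has Polynomial Smoothed Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The steady-state mean-variance objective of a Markov decision process (MDP)
can have many local optima. Xia and Ma proved that a policy dominance
algorithm finds a global optimum by solving at most $2A^S+1$ standard MDPs,
where $S$ and $A$ are the numbers of states and actions. We replace this
exponential bound by a polynomial one in the sense of smoothed analysis. Take
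any unichain MDP and perturb the reward and the holding time of each
state-action pair, independently across pairs and with joint density at most
$\phi$. The same algorithm then finds an exact global optimum of the perturbed
problem in $O(\phi S^4A\log^2A)$ expected iterations. The bound does not
depend on the risk weight, on mixing times, or on the sizes of the transition
probabilities, and it covers pure variance minimization. The main step shows
that the expected number of local optima is polynomial. A construction shows
that without perturbation the number of iterations can be proportional to the
number of policies. It also shows that the underlying parametric linear
program can keep exponentially many critical points after perturbation, so
that pruning by dominance is exponentially faster than enumerating them.
\end{abstract}

\section{Introduction}\label{sec:intro}

Since \citet{Markowitz52}, a standard way to account for risk has been to
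weigh the mean of a reward against its variance. In a Markov decision process
(MDP), the variance is measured around a mean that itself depends on the whole
policy. It is therefore not an additive cost, and Bellman's optimality
equation does not apply. We are concerned with the work needed to find an
exact global optimum when both moments are taken in steady state.

One line of research uses mathematical programming over state-action
frequencies \citep{Filar89,Chung94,Sobel94}. In particular, \citet{Huang94}
reduce several mean-variance criteria to a linear program with one parameter.
The variance-penalized problem is a quadratic program with one negative
eigenvalue, a class that is NP-hard in general \citep{Pardalos91}.
\citet{Brazdil17} place a related steady-state decision problem in NP and give
approximation algorithms. \citet{Mannor11} prove hardness for the variance of
a finite-horizon total reward.

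A second line replaces the mean inside the variance by a free parameter, the
pseudo mean, which gives a standard MDP for each parameter value.
Alternating between the policy and the parameter leads to a local optimum
\citep{Xia16,Xia20,Zhang21,XiaYu25}. \citet{XiaMa} obtained a global method.
Each standard MDP that they solve excludes an interval of means, and they
continue until no mean is left. Their Theorem~1 and Corollary~1 show that this
takes at most $2|\D|+1$ iterations, where $\D$ is the set of deterministic
policies. This bound is exponential in the number of states, yet their
experiments need few iterations.

Smoothed analysis \citep{Spielman04} addresses gaps of this kind. An adversary
chooses the instance, and its data are then slightly perturbed at random.
\citet{Kelner07} analyze low-rank quasi-concave minimization in this way, by
bounding the number of vertices of a randomly perturbed projection of the
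feasible polytope. For sequential decisions the evidence is mixed. There are
polynomial smoothed bounds when transitions are deterministic \citep{Loff24},
while Howard's policy iteration remains superpolynomial on perturbed
stochastic MDPs \citep{Christ23}.

In this paper we prove that the algorithm of Xia and Ma, without modification,
needs $O(\phi S^4A\log^2A)$ expected iterations on every perturbed unichain
MDP (Theorem~\ref{thm:main}). Here $\phi$ bounds the density of the noise,
which acts on the rewards and on the self-transition probabilities. The risk
weight is fixed and arbitrary, variance minimization is included, and no
mixing assumption is made. The theorem also bounds the expected number of
local optima, and it yields smoothed polynomial time in the bit model
(Corollary~\ref{cor:bits}). If only the rewards are perturbed, by uniform
noise, we obtain a polynomial bound that depends on the risk weight
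(Theorem~\ref{thm:reward}). We know of no earlier polynomial bound, worst-case
or smoothed, for solving this problem exactly. Theorem~\ref{thm:lower} shows
that some perturbation is necessary. It also shows that the results cannot be
obtained by counting the vertices of a projection, since their number can
remain exponential after perturbation.

The main observation is the following. Hide the reward and the holding time of
one state-action pair that a locally optimal policy uses. Then the mean and
the variance of that policy determine both the policy and the two hidden
numbers. The bounded-density model, and the idea of identifying a solution
before some of the random data are revealed, come from work on Pareto sets and
winner gaps \citep{Beier04,Beier06,Moitra12}. Counting stationary points
through a Jacobian is the idea behind the Kac--Rice formula \citep{Azais09}.

Section~\ref{sec:model} describes the problem, the algorithm and the
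perturbation. Section~\ref{sec:main} proves the upper bounds,
Section~\ref{sec:example} constructs the hard instances, and
Section~\ref{sec:conclusion} discusses what remains open.

\section{Problem Formulation}\label{sec:model}

We work with an MDP that has $S$ states and at most $A$ admissible actions in
each state, where $A\ge2$. There are $n\le SA$ state-action pairs, which we
index by $k$ and $l$. The pair $k=(i,a)$ has transition probabilities
$p(\cdot|i,a)$ and reward $r_k$. Rewards are normalized to lie in $[0,1]$, and
$\underline r$ and $\overline r$ are the smallest and the largest of them. The
set $\D$ of stationary deterministic policies satisfies $|\D|\le A^S$. Every
$d\in\D$ is assumed to induce a unichain, with stationary distribution
$\pi^d$. Its frequency vector $x^d$ has entries
$x^d_{(i,a)}=\pi^d(i)\mathbf 1\{d(i)=a\}$, of which at most $S$ are nonzero.
The steady-state \emph{mean} and \emph{variance} are
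\[
\mu^d=\sum_kx^d_kr_k,\qquad \sigma^d=\sum_kx^d_k(r_k-\mu^d)^2 .
\]
For a risk weight $\beta>0$, the task is to minimize $\beta\sigma^d-\mu^d$.
With $c=1/(2\beta)$ this becomes
\begin{equation}\label{eq:problem}
\min_{d\in\D}\ \{\sigma^d-2c\mu^d\}.
\end{equation}
We also allow $\beta=\infty$, that is $c=0$, which is variance minimization.

The \emph{pseudo variance} \citep{Xia16} of $d$ at $z\in\R$ is
\[
\tilde\sigma^d(z)=\sum_kx^d_k(r_k-z)^2=\sigma^d+(z-\mu^d)^2 .
\]
For a \emph{pseudo mean} $y$, let $\M(y)$ be the standard average-cost MDP
with costs $(r_k-y)^2-2cr_k$. Up to the factor $\beta$, it is the auxiliary
problem of \citet{XiaMa}. The average cost of $d$ in $\M(y)$ equals
\begin{equation}\label{eq:inner}
\sigma^d-2c\mu^d+(y-\mu^d)^2=\tilde\sigma^d(y+c)-2cy-c^2 .
\end{equation}
The optimal value is piecewise quadratic in $y$, and its breakpoints are
called \emph{critical points}. The left side of \eqref{eq:inner} gives the
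dominance property of \citet{XiaMa}: if $d$ is optimal for $\M(y)$ and
$|y-\mu^{d'}|\le|y-\mu^d|$, then $d$ is at least as good as $d'$ in
\eqref{eq:problem}. Hence their algorithm, restated as
Algorithm~\ref{alg}, returns a global optimum when it stops.

\begin{algorithm}[htbp]
\caption{The policy dominance algorithm of \citet{XiaMa}.}\label{alg}
\begin{algorithmic}[1]
\State $\mathbb Y\gets[\underline r,\overline r]$.
\While{$\mathbb Y\ne\varnothing$}
\State Select a connected component of $\mathbb Y$ and let $y$ be its midpoint.
\State Compute an optimal policy $d$ of $\M(y)$.
\State Delete from $\mathbb Y$ the closed interval with center $y$ and radius
$|y-\mu^d|$.
\EndWhile
\State \Return the best computed policy for \eqref{eq:problem}.
\end{algorithmic}
\end{algorithm}

Xia and Ma always select the rightmost component. We allow any selection and
any tie-breaking in line~4, and write $N$ for the largest number of iterations
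over all these choices.

We now specify the \emph{$\phi$-perturbed model}. An adversary fixes $\beta$,
a unichain kernel $\bar p$, and for each pair $k$ a probability density on
$[0,1]\times[1,2]$ that is bounded by $\phi$. Necessarily $\phi\ge1$. The
vectors $(r_k,\tau_k)$ are drawn independently from these densities. For
$k=(i,a)$, we add $\tau_k-1$ to the diagonal entry and renormalize:
\[
p(j|i,a)=\frac{\bar p(j|i,a)+(\tau_k-1)\mathbf 1\{j=i\}}{\tau_k}.
\]
This multiplies the mean holding time of the pair by $\tau_k$ and preserves
the recurrent classes. It divides the corresponding row of $I-P$ by $\tau_k$,
where $P$ is the transition matrix of a policy. Therefore, if $\bar x^d$ is
the frequency vector under $\bar p$, then
\begin{equation}\label{eq:reweight}
x^d_k=\frac{\tau_k\bar x^d_k}{\sum_l\tau_l\bar x^d_l}.
\end{equation}
Policies with the same $\bar x^d$ have the same mean and variance in every
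realization. We fix a set $\D_0\subseteq\D$ with one policy for each distinct
vector $\bar x^d$, and identify each policy with its representative.

\medskip\noindent\textbf{Remark 1.}
A typical case has $r_k$ uniform on an interval of length $s$ containing a
nominal reward, and $\tau_k$ independently uniform on $[1,1+s]$. Then
$\phi=s^{-2}$. By \eqref{eq:reweight}, the mean and the variance of every
policy move by $O(s)$. No new transition between distinct states is created,
and expected hitting times do not decrease. If the other transition
probabilities are perturbed first, independently and in any way that keeps the
model unichain, our bounds apply by conditioning on the resulting $\bar p$.

\section{Main Results}\label{sec:main}

For any real $c$, let
\[
\Z(c)=\bigl\{d\in\D_0:\ \tilde\sigma^d(\mu^d+c)\le\tilde\sigma^{d'}(\mu^d+c)
\text{ for all }d'\in\D_0\bigr\},\qquad Z(c)=|\Z(c)| .
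\]
By \eqref{eq:inner}, $d\in\Z(c)$ exactly when $d$ is optimal for $\M(\mu^d)$.
This is the fixed point condition of \citet{XiaMa}, and we call these policies
\emph{locally optimal}. Every local minimizer of the optimal value of $\M(y)$
is the mean of such a policy. We first count those whose variance is not very
small.

\begin{lemma}[Counting local optima]\label{lem:count}
In the $\phi$-perturbed model, for all $c\in\R$ and $\rho\in(0,1)$,
\[
\E\,\bigl|\{d\in\Z(c):\sigma^d\ge\rho^2\}\bigr|\le4Sn\phi\ln(1/\rho).
\]
\end{lemma}

\begin{proof}
Fix a pair $k$ and condition on $(r_l,\tau_l)$ for all $l\ne k$. Let
$\D^{(k)}=\{d\in\D_0:0<\bar x^d_k<1\}$. For $d\in\D^{(k)}$ put
\[
w^d_l=\tau_l\bar x^d_l/\bar x^d_k\quad(l\ne k),\qquad T^d=\sum_{l\ne k}w^d_l .
\]
Then $x^d_k=\tau_k/(\tau_k+T^d)$ and $x^d_l=w^d_l/(\tau_k+T^d)$. The ratios
$\bar x^d_l/\bar x^d_k$ determine $\bar x^d$, so the $T^d$ are distinct linear
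forms in $(\tau_l)_{l\ne k}$. Almost surely their values are distinct, and we
assume this.

Consider the smooth map $\Phi^d:(r_k,\tau_k)\mapsto(\mu^d,\sigma^d)$. Let
$U^d\subseteq[0,1]\times[1,2]$ be the set on which $d\in\Z(c)$ and
$\sigma^d\ge\rho^2$. We establish three facts.

\emph{(a) The Jacobian.} Omitting the superscript $d$, the derivative of
$\Phi^d$ is
\[
\begin{pmatrix}
x_k & x_k(r_k-\mu)/\tau_k\\
2x_k(r_k-\mu) & x_k\bigl[(r_k-\mu)^2-\sigma\bigr]/\tau_k
\end{pmatrix}.
\]
The absolute value of its determinant is
\begin{equation}\label{eq:jac}
J^d=\frac{x_k^2}{\tau_k}\bigl[(r_k-\mu)^2+\sigma\bigr]\ge\frac{x_k^2\sigma}{2}.
\end{equation}

\emph{(b) $\Phi^d$ is injective on $U^d$.} Suppose that
$\Phi^d(r_k,\tau_k)=(\mu,\sigma)$ with $\sigma>0$. The numbers
\[
B_1=\sum_{l\ne k}w^d_l(r_l-\mu),\qquad
B_2=\sum_{l\ne k}w^d_l\bigl[(r_l-\mu)^2-\sigma\bigr]
\]
are determined by $(\mu,\sigma)$. The definitions of mean and variance give
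$\tau_k(r_k-\mu)=-B_1$ and $\tau_k[(r_k-\mu)^2-\sigma]=-B_2$. Hence
$B_1^2/\tau_k-\sigma\tau_k=-B_2$. The left side is strictly decreasing in
$\tau_k>0$. So $\tau_k$ is determined, and then so is $r_k$.

\emph{(c) The images $\Phi^d(U^d)$, $d\in\D^{(k)}$, overlap only in null sets.}
For $d'\in\D^{(k)}$ define
\[
Q^{d'}(\mu,\sigma)=\sum_{l\ne k}w^{d'}_l\bigl[(r_l-\mu-c)^2-\sigma-c^2\bigr].
\]
This function does not involve $(r_k,\tau_k)$. For all $(\mu,\sigma)$,
\[
(\tau_k+T^{d'})\bigl[\tilde\sigma^{d'}(\mu+c)-\sigma-c^2\bigr]
=\tau_k\bigl[(r_k-\mu-c)^2-\sigma-c^2\bigr]+Q^{d'}(\mu,\sigma).
\]
Take $(r_k,\tau_k)\in U^d$ and $(\mu,\sigma)=\Phi^d(r_k,\tau_k)$. The left
side is zero for $d'=d$, and it is nonnegative for every $d'$ because
$d\in\Z(c)$. The first term on the right is the same for all $d'$. Thus
$Q^d\le Q^{d'}$ on $\Phi^d(U^d)$. It follows that $Q^d=Q^{d'}$ on
$\Phi^d(U^d)\cap\Phi^{d'}(U^{d'})$. For $d\ne d'$ and fixed $\mu$, the
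difference $Q^d-Q^{d'}$ is affine in $\sigma$ with slope $T^{d'}-T^d\ne0$. So
the intersection has area zero.

All the images lie in $[0,1]\times[\rho^2,1]$. By (a), (b), (c) and the change
of variables formula,
\[
\sum_{d\in\D^{(k)}}\int_{U^d}(x^d_k)^2\,\mathrm dr_k\,\mathrm d\tau_k
\le\sum_{d\in\D^{(k)}}\int_{\Phi^d(U^d)}\frac2\sigma\,\mathrm d\mu\,\mathrm d\sigma
\le4\ln(1/\rho).
\]
The conditional density of $(r_k,\tau_k)$ is at most $\phi$, and a policy
outside $\D^{(k)}$ has $x^d_k=0$ or $\sigma^d=0$. Therefore
\[
\E\sum_{d\in\Z(c):\ \sigma^d\ge\rho^2}(x^d_k)^2\le4\phi\ln(1/\rho).
\]
Sum over the $n$ pairs $k$. Each $x^d$ is a probability vector with at most
$S$ nonzero entries, so $\sum_k(x^d_k)^2\ge1/S$. The claim follows.
\end{proof}

The bound depends only logarithmically on $\rho$. We can therefore take $\rho$
exponentially small and treat smaller scales by a union bound over policies.
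Call an instance \emph{$\rho$-separated at $c$} if, for all distinct
$d,d'\in\D_0$,
\[
\tilde\sigma^{d'}(y+c)\ne\tilde\sigma^d(y+c)\qquad
\text{whenever }|y-\mu^d|\le\rho .
\]
By continuity and \eqref{eq:inner}, such an instance has the following
property.
\begin{itemize}
\item[($*$)] If $d$ is optimal for $\M(y)$ at some $y\in[\mu^d-\rho,\mu^d+\rho]$,
then $d$ is the only optimal policy in $\D_0$ throughout this interval. In
particular, $d\in\Z(c)$.
\end{itemize}
The next estimate holds however close two frequency vectors are.

\begin{lemma}[Separation]\label{lem:sep}
In the $\phi$-perturbed model, for all $c\in\R$ and $\rho>0$, the instance
fails to be $\rho$-separated at $c$ with probability at most
$28n\phi|\D|^2\sqrt{S\rho}$.
\end{lemma}

\begin{proof}
Fix distinct $d,d'\in\D_0$ and put $\delta=x^{d'}-x^d$. This vector is
nonzero, does not depend on the rewards, and has entries summing to zero.
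Hence
\begin{equation}\label{eq:H}
H^{d,d'}(c):=\tilde\sigma^{d'}(\mu^d+c)-\tilde\sigma^d(\mu^d+c)
=\sum_l\delta_lr_l^2-2(\mu^d+c)\sum_l\delta_lr_l .
\end{equation}
The vector $\delta$ has at most $S$ entries of each sign, so
$|\sum_l\delta_lr_l|\le S\max_l|\delta_l|$. If separation fails for $(d,d')$,
then $H^{d,d'}$ vanishes within distance $\rho$ of $c$. In that case some pair
$k$ satisfies
\begin{equation}\label{eq:bad}
\delta_k\ne0,\qquad |H^{d,d'}(c)|\le2S\rho\,|\delta_k| .
\end{equation}

Fix $k$ and all data except $(r_k,\tau_k)$. For fixed $\tau_k$, expression
\eqref{eq:H} is a polynomial of degree at most two in $r_k$, and the
coefficient of $r_k^2$ is $\delta_k(1-2x^d_k)$. A monic quadratic has absolute
value at most $\epsilon$ on a set of length at most $2\sqrt{2\epsilon}$. So
the values of $r_k$ satisfying \eqref{eq:bad} form a set of length at most
$4\sqrt{S\rho}\,|1-2x^d_k|^{-1/2}$.

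Either $x^d_k=0$ for all $\tau_k$, or $x^d_k=\tau_k/(\tau_k+T)$ with a fixed
$T\ge0$. In the second case
\[
\frac1{|1-2x^d_k|}=\frac{T+\tau_k}{|T-\tau_k|}\le1+\frac4{|T-\tau_k|}.
\]
In both cases $\int_1^2|1-2x^d_k|^{-1/2}\,\mathrm d\tau_k\le1+4\sqrt2<7$. Thus
\eqref{eq:bad} holds on a set of area at most $28\sqrt{S\rho}$, and has
probability at most $28\phi\sqrt{S\rho}$. Take a union bound over $k$, $d$ and
$d'$.
\end{proof}

We now relate the number of iterations to the number of local optima. The
algorithm is slow only where it deletes short intervals. We show that many
short intervals force many local optima at nearby values of $c$.

\begin{lemma}[Counting iterations]\label{lem:iter}
We always have $N\le2|\D|+1$. Suppose further that the instance and $c$ have a
joint distribution, with rewards in $[0,1]$, such that for some number
$\bar Z$ and integer $L\ge1$:
\begin{itemize}
\item[(i)] $\E Z(c+t)\le\bar Z$ for every $t\in\R$;
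\item[(ii)] the instance is $2^{-L}$-separated at $c$ with probability at least
$1-2/|\D|$.
\end{itemize}
Then $\E N\le5+2\bar Z+2L(1+8\bar Z)$.
\end{lemma}

\begin{proof}
Fix an instance and a run. We begin with the accounting used by
\citet{XiaMa}. Call an iteration \emph{internal} if the returned mean lies in
the selected component. Such an iteration increases the number of components
of $\mathbb Y$ by at most one. Any other iteration deletes an interval
containing the selected component, and so decreases that number. If there are
$N'$ internal iterations, the run therefore has at most $2N'+1$ iterations.
Internal iterations return distinct means, because a returned mean is deleted.
Hence $N'\le|\D|$, which is the first assertion.

For each $y\in\R$, let $\mu(y)$ be the mean of an optimal policy of $\M(y)$.
At a queried point we take the returned policy, noting that no point is
queried twice. The function $\tilde\sigma^d(z)-z^2$ is affine with slope
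$-2\mu^d$, so $\mu(y)$ is a nondecreasing step function. Consequently
$F(y)=y-\mu(y)$ has slope one apart from finitely many downward jumps. A query
at $y$ deletes an interval of radius $|F(y)|\le1$.

For $h>0$ let $E_h=\{y:|F(y)|\le2h\}$, and write $|E_h|$ for its length. If
$F(y)=t$ and $d$ is the policy chosen at $y$, then $y=\mu^d+t$ and
$d\in\Z(c+t)$. Therefore
\begin{equation}\label{eq:length}
|E_h|\le\int_{-2h}^{2h}Z(c+t)\,\mathrm dt .
\end{equation}

Let $N_h$ be the number of queries whose radius lies in $(h/2,h]$. Any two of
them are more than $h/2$ apart, since the later one lies outside the interval
deleted by the earlier one. Let $y<y'$ be two such queries that are adjacent
on the line. We claim that $|E_h\cap(y,y')|\ge h/2$. On $(y,y+h/2)$ we have
$F\le3h/2$. If also $F\ge-2h$ on this interval, the claim holds. Otherwise
$F(y'')<-2h$ for some $y''\in(y,y')$, whereas $F(y')\ge-h$. Since $F$ has no
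upward jumps, it takes every value in $(-2h,-h)$ between $y''$ and $y'$. Since
its slope is one, it does so on a set of length at least $h$. This proves the
claim. With \eqref{eq:length} we get
\begin{equation}\label{eq:scale}
N_h\le1+\frac2h\int_{-2h}^{2h}Z(c+t)\,\mathrm dt .
\end{equation}

The values $h=1,\frac12,\dots,2^{-(L-1)}$ account for all radii above
$2^{-L}$. If the instance is $2^{-L}$-separated, then by ($*$) every other
query returns a member of $\Z(c)$. At most $Z(c)$ of those queries are
internal. Thus
\[
N'\le|\D|\,\mathbf 1\{\text{separation fails}\}+Z(c)+\sum_{m=0}^{L-1}N_{2^{-m}} .
\]
After substitution of \eqref{eq:scale}, the right side no longer depends on
the run. Its expectation is at most $2+\bar Z+L(1+8\bar Z)$, and the second
assertion follows.
\end{proof}

These three lemmas give our main result.

\begin{theorem}\label{thm:main}
Consider the $\phi$-perturbed model with any unichain kernel $\bar p$ and any
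$\beta\in(0,\infty]$. Let $L=\lceil\log_2(S(28n\phi|\D|^3)^2)\rceil$. The
number of locally optimal policies satisfies
\[
\E Z(c)\le3Sn\phi L .
\]
Algorithm~\ref{alg} returns a globally optimal policy in every realization,
and
\[
\E N\le51\,Sn\phi L^2 .
\]
In particular, $\E Z(c)=O(\phi S^3A\log A)$ and $\E N=O(\phi S^4A\log^2A)$,
with absolute constants.
\end{theorem}

\begin{proof}
Put $\rho=2^{-L}$ and note that $L\ge10$. Let $c'$ be any real number. By
Lemma~\ref{lem:sep}, the instance is $\rho$-separated at $c'$ except with
probability at most $1/|\D|$. When it is separated, ($*$) shows that the
intervals $[\mu^d-\rho,\mu^d+\rho]$, $d\in\Z(c')$, are disjoint. If
$\sigma^d<\rho^2$, the interval of $d$ contains one of the $n$ rewards. So at
most $n$ members of $\Z(c')$ have variance below $\rho^2$. When separation
fails, we use $Z(c')\le|\D|$. Together with Lemma~\ref{lem:count}, this gives
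\[
\E Z(c')\le(4\ln2)Sn\phi L+n+1\le3Sn\phi L=:\bar Z .
\]
Both hypotheses of Lemma~\ref{lem:iter} now hold. Since $L\ge10$ and
$\bar Z\ge30$, that lemma yields $\E N\le17L\bar Z=51Sn\phi L^2$. Global
optimality follows from the dominance property in Section~\ref{sec:model}.

For the last assertion, recall that $n\le SA$ and $|\D|\le A^S$. If
$\phi\le A^S$, then $L=O(S\log A)$. If $\phi>A^S$, then $Z(c)$ and $N$ are
both at most $3\phi$.
\end{proof}

Theorem~\ref{thm:main} counts solutions of standard MDPs, which is the cost
measure used by \citet{XiaMa}. It also gives a bound on bit operations.

\begin{corollary}\label{cor:bits}
Let $\bar p$ and $c$ be rational. Round each $r_k$ and $\tau_k$ down to a
multiple of $2^{-b}$, where $b$ is an integer with $2^b\ge10n\phi|\D|^3$. The
rounded instance still satisfies $\E N\le51Sn\phi L^2$. For every
$\epsilon\in(0,1)$, with probability at least $1-\epsilon$, it is solved
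exactly in time polynomial in its encoding length, $\phi$ and $1/\epsilon$.
\end{corollary}

\begin{proof}
The set $\Z(c')$ is determined by the signs of the numbers $H^{d,d'}(c')$ in
\eqref{eq:H}, where zero counts as a sign. Likewise, $\rho$-separation at $c$
is determined by the signs of $H^{d,d'}(c\pm\rho)$. Multiply $H^{d,d'}(c')$ by
the positive number $(\sum_l\tau_l\bar x^d_l)^2\sum_l\tau_l\bar x^{d'}_l$. The
result is a polynomial of degree at most two in each $r_k$ and at most three
in each $\tau_k$.

Round the $2n$ coordinates one at a time. A step changes the sign only if the
polynomial in that coordinate is not identically zero and the coordinate lies
at most $2^{-b}$ above one of its roots. By the density bound, the sign
changes in some step with probability at most $5n\phi2^{-b}$. So for fixed
$c'$, all signs are preserved except with probability at most $1/(2|\D|)$.
Take $\rho$ and $\bar Z$ from the proof of Theorem~\ref{thm:main}. Then
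Lemma~\ref{lem:iter} applies to the rounded instance with $\bar Z+1$ in place
of $\bar Z$, and gives
\[
\E N\le7+2\bar Z+18L+16L\bar Z\le17L\bar Z .
\]

Each mean $\mu^d$ comes from a linear system and has polynomial encoding
length. By induction, every endpoint and midpoint in the first $\ell$
iterations is $2^{-\ell}$ times an integer combination of $\underline r$,
$\overline r$ and the means returned so far. It lies in $[-1,2]$, so its
encoding length is polynomial in $\ell$ and the input length. An optimal
policy of a unichain MDP can be found in polynomial time by linear programming
\citep[Section~8.8]{Puterman94}. Thus the total time is polynomial in $N$ and
the input length. Markov's inequality for $N$ completes the argument.
\end{proof}

\noindent\textbf{Remark 2.}
The iteration bound also holds for the variant Algorithm~1-Plus of
\citet{XiaMa}. Its additional step deletes a half-line from $\mathbb Y$. This
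never increases the number of components, so the proof of
Lemma~\ref{lem:iter} is unchanged.
\medskip

The random holding times are what make Theorem~\ref{thm:main} uniform in
$\beta$. For finite $\beta$ and uniform noise, the kernel can be left as it
is.

\begin{theorem}\label{thm:reward}
Fix a unichain kernel and $\beta\in(0,\infty)$. Let the reward vector be
uniform on an axis-parallel cube $\mathcal C\subseteq[0,1]^n$ of side $s$.
Then
\[
\E N=O\bigl((1+\beta n/s)\log(2|\D|)\bigr),
\]
with an absolute constant.
\end{theorem}

\begin{proof}
Write $N(r,c)$ to show the dependence on the data. Put $W=cs/(2n)$, so that
$1/W=4\beta n/s$. If $W<1/|\D|$, then $N\le3/W$ and we are done. Assume
$W\ge1/|\D|$.

First fix $r\in[0,1]^n$ such that the policies in $\D_0$ have distinct means.
Almost every $r$ has this property. Let $c'$ be uniform on $[c-W,c]$. The
intervals $I^d=\{z:d\text{ minimizes }\tilde\sigma^d(z)\}$ overlap only at
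endpoints, and $d\in\Z(c'+t)$ means that $\mu^d+c'+t\in I^d$. Hence
\[
\E Z(c'+t)\le\frac1W\sum_{d\in\D_0}\bigl|I^d\cap[c-W+t,\ c+1+t]\bigr|\le1+\frac1W .
\]
Two pseudo variances cross exactly once, so $\rho$-separation at $c'$ fails
with probability at most $2\rho|\D|^2/W$. Lemma~\ref{lem:iter} with
$L=\lceil\log_2(2|\D|^4)\rceil$ now gives
\begin{equation}\label{eq:average}
\frac1W\int_{c-W}^cN(r,c')\,\mathrm dc'=O\bigl((1+1/W)\log(2|\D|)\bigr),
\end{equation}
uniformly in $r$.

The algorithm is invariant under scaling: $N(r,c)=N(\lambda r,\lambda c)$ for
$\lambda>0$. For $\lambda\in[1-s/(2n),1]$, all the sets $\lambda\mathcal C$
lie in one box $\mathcal C'\subseteq[0,1]^n$ of volume at most
$(s+s/(2n))^n\le2s^n$. Also $\lambda^{-n}\le2$. Therefore
\[
\E N=(\lambda s)^{-n}\int_{\lambda\mathcal C}N(r,\lambda c)\,\mathrm dr
\le2s^{-n}\int_{\mathcal C'}N(r,\lambda c)\,\mathrm dr .
\]
Average over $\lambda$ and apply \eqref{eq:average}.
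\end{proof}

\section{Analytical Examples}\label{sec:example}

We test the bounds on a family of MDPs that can be analyzed exactly. It uses
the classical expansion of a parabola in iterates of the tent map, as in
\citet{Yarotsky17}. Polytopes with exponentially large planar projections are
well known \citep{Amenta99}. Here the projection must also arise from the two
moments of a single reward function and survive perturbation.

A \emph{perturbation of size $s$} changes each reward by at most $s$ and takes
each $\tau_k$ in $[1,1+s]$. It need not be random.

\begin{theorem}\label{thm:lower}
For every $\beta\in(0,\infty]$ there are constants $s_0,C_0>0$ with the
following property. For every integer $M\ge1$ there is a unichain MDP with
$S=2M+6$, $A=2$ and $|\D|=2^M$ such that, after any perturbation of size
$s\in[0,s_0]$:
\begin{itemize}
\item[(i)] each policy is the unique optimum of $\M(y)$ for some
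$y\in(\underline r,\overline r)$, so there are at least $|\D|-1$ critical
points;
\item[(ii)] every run of Algorithm~\ref{alg} takes at least
$(|\D|-1)/(4+C_0sS|\D|)$ iterations.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Construction.} Put $\gamma=8c$, $\theta=1/(4+4\gamma)$ and
$\alpha=\theta/(M+2)$. The routing states $u_0,\dots,u_M$ and
$v_0,\dots,v_{M+1}$ have reward $1/2$, and the subscript is called the level.
There are also three slow states, indexed by $e\in\{-1,0,1\}$, with rewards
$1/2+e/4$. A slow state moves to $v_{M+1}$ with a small probability
$\epsilon$, chosen below, and otherwise stays where it is.

At level $j$ the chain exits to a slow state with probability $1/(j+1)$.
Otherwise it descends to $u_{j-1}$ or $v_{j-1}$. From $v_j$ these two are
equally likely. From $u_j$, $1\le j\le M$, the action selects one of them.
There are no other choices. On exit, the law of $e$ is specified by
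\[
(\E e,\ \E e^2)=
\begin{cases}
(\theta,\ \frac12+\theta(\alpha+\gamma)) & \text{from }v_0,\\
(0,\ \frac12-\theta\alpha4^{-j}) & \text{from }v_j,\ j\ge1,\\
(0,\ \frac12) & \text{from }u_j.
\end{cases}
\]
These define probability laws, because $|\E e|\le\frac14\le\E e^2\le\frac34$.
The state $v_{M+1}$ is reachable from every state under every policy, so the
MDP is unichain.

\emph{The law of the slow state.} Starting from $v_{M+1}$, the exit level is
uniform on $\{0,\dots,M+1\}$. Let $t_j$ be the probability of being in $v_j$,
given that level $j$ is reached. Then $t_{M+1}=1$ and $t_M=1/2$. For
$1\le j\le M$, the action at $u_j$ selects $t_{j-1}=t_j/2$ or
$t_{j-1}=1-t_j/2$. So $t=t_0$ takes each odd multiple of $2^{-M-1}$ in $(0,1)$
for exactly one policy, and we label the policies by $t$. In every case
$t_{j-1}(1-t_{j-1})=[t_j+t_j(1-t_j)]/4$. Iterating gives
$t(1-t)=\sum_{j=1}^{M+1}4^{-j}t_j$. The slow state entered under policy $t$
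therefore satisfies
\[
\E_te=\alpha t,\qquad
\E_te^2=\tfrac12+\alpha(\alpha+\gamma)t-\alpha^2t(1-t)
=\tfrac12+\gamma\alpha t+\alpha^2t^2 .
\]
For $b\in[0,1/4]$ define $K_b(e)=(e-b)^2-\gamma e-\frac12$. Then
\begin{equation}\label{eq:tangent}
\E_tK_b(e)=(\alpha t-b)^2 .
\end{equation}

\emph{Proof of (i).} Let $r_e$ and $\tau_e$ be the perturbed data of the slow
states. Consider the linear system
\[
r_e^2-2r_ez+\zeta=\kappa K_b(e)/\tau_e\qquad(e=-1,0,1)
\]
in the unknowns $(z,\zeta,\kappa)$. At $s=0$ it is nonsingular, since $1$,
$r_e$ and $K_b(e)$ are polynomials in $e$ of degrees $0$, $1$ and $2$. Its
solution then has $\kappa=1/16$ and $z=1/2+b/4+c$. By compactness in $b$,
there are $s_0>0$ and $C\ge2$, depending only on $c$, such that for
$s\le s_0$ the solution satisfies $\kappa\ge1/32$ and
$|z-(1/2+b/4+c)|\le Cs$. We decrease $s_0$ so that $Cs_0\le1/16$.

As $\epsilon\to0$, the stationary law of policy $t'$ tends to the law on the
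slow states proportional to $\tau_e\mathbb P_{t'}(e)$. The convergence is
uniform over the perturbations. In the limit, \eqref{eq:tangent} gives
\[
\tilde\sigma^{t'}(z)-z^2+\zeta=\frac{\kappa(\alpha t'-b)^2}{\E_{t'}\tau_e}.
\]
For $b=\alpha t$, this is zero if $t'=t$ and at least $\alpha^24^{-M}/64$
otherwise. Moreover, the limiting mean of policy $t$ is within $2s$ of
$m_t=1/2+\alpha t/4$. The points $m_t$ have spacing $\Delta=\alpha2^{-M-2}$.
We can thus fix $\epsilon>0$, depending only on $c$ and $M$, such that each
policy $t$ is the unique optimum of $\M(y_t)$, where $y_t=z-c$, and
\[
|y_t-m_t|\le Cs,\qquad|\mu^t-m_t|\le\nu:=Cs+\Delta .
\]
All $y_t$ and $m_t$ lie in $(\underline r,\overline r)$. This proves (i).

\emph{Proof of (ii).} Let $[m_-,m_+]$ be the convex hull of the $m_t$, and let
$\mu(y)$ be the mean of any optimal policy of $\M(y)$. Suppose that
$y\in[m_-,m_+]$. If some $m_t$ exceeds $y+Cs$, the smallest such $m_t$ is at
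most $y+\nu$ and has $y_t>y$. Monotonicity then gives
$\mu(y)\le\mu^t\le y+2\nu$. If there is no such $m_t$, every mean is at most
$y+2\nu$. The symmetric argument shows that $|y-\mu(y)|\le2\nu$.

For $y<m_-$, monotonicity gives $m_--\nu\le\mu(y)\le m_-+2\nu$. The deleted
interval then does not extend beyond $m_-+2\nu$. The case $y>m_+$ is
symmetric. So each iteration deletes length at most $4\nu$ from $[m_-,m_+]$,
whose length is $(|\D|-1)\Delta$. Since
$4\nu/\Delta=4+16C(M+2)s|\D|/\theta$, statement (ii) holds with
$C_0=8C/\theta$.
\end{proof}

This family has three consequences.
\begin{enumerate}
\item At $s=0$ the algorithm takes at least $(|\D|-1)/4$ iterations. As a
function of $|\D|$, the worst-case bound $2|\D|+1$ is therefore of the right
order.
\item Under the uniform noise of Remark~1 with a fixed $s\in(0,s_0]$, every
method that lists the critical points takes $2^{\Omega(S)}$ steps. By
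Theorem~\ref{thm:main}, Algorithm~\ref{alg} takes $O(S^4)$ expected iterations
on the same instances.
\item With $M=\lceil\log_2(1/s)\rceil$, the algorithm takes
$\Omega(s^{-1}/\log(1/s))$ iterations on $O(\log(1/s))$ states. Hence the
exponent of $1/s$ in Theorem~\ref{thm:reward} is optimal, and the exponent of
$\phi$ in Theorem~\ref{thm:main} cannot be lowered below $1/2$.
\end{enumerate}

\section{Discussion and Conclusion}\label{sec:conclusion}

Exponential running times of the policy dominance algorithm do occur, but they
require finely tuned data. After a small random change of the rewards and
holding times, every unichain MDP has polynomially many local optima in
expectation. The algorithm then finds a global optimum with polynomially many
standard MDP solutions in expectation, for every risk weight. This remains
true when exponentially many policies are optimal for some pseudo mean.

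The guarantees concern the perturbed instance, and they do not give a
worst-case polynomial algorithm. Two questions remain. The best exponent of
$\phi$ in Theorem~\ref{thm:main} lies between $1/2$ and $1$, and we have not
determined it. We also do not know whether perturbing only the rewards
suffices for a polynomial bound that is independent of $\beta$.

\begin{thebibliography}{99}\small

\bibitem[Amenta and Ziegler(1999)]{Amenta99}
Amenta N, Ziegler GM (1999). Deformed products and maximal shadows of
polytopes. \emph{Contemporary Mathematics} 223, 57--90.

\bibitem[Aza\"is and Wschebor(2009)]{Azais09}
Aza\"is JM, Wschebor M (2009). \emph{Level Sets and Extrema of Random
Processes and Fields}. Wiley.

\bibitem[Beier and V\"ocking(2004)]{Beier04}
Beier R, V\"ocking B (2004). Random knapsack in expected polynomial time.
\emph{Journal of Computer and System Sciences} 69, 306--329.

\bibitem[Beier and V\"ocking(2006)]{Beier06}
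Beier R, V\"ocking B (2006). Typical properties of winners and losers in
discrete optimization. \emph{SIAM Journal on Computing} 35, 855--881.

\bibitem[Br\'azdil et~al.(2017)]{Brazdil17}
Br\'azdil T, Chatterjee K, Forejt V, Ku\v{c}era A (2017). Trading performance
for stability in Markov decision processes. \emph{Journal of Computer and
System Sciences} 84, 144--170.

\bibitem[Christ and Yannakakis(2023)]{Christ23}
Christ M, Yannakakis M (2023). The smoothed complexity of policy iteration for
Markov decision processes. \emph{Proceedings of STOC}. arXiv:2212.00083.

\bibitem[Chung(1994)]{Chung94}
Chung KJ (1994). Mean-variance tradeoffs in an undiscounted MDP: The unichain
case. \emph{Operations Research} 42, 184--188.

\bibitem[Filar et~al.(1989)]{Filar89}
Filar JA, Kallenberg LCM, Lee HM (1989). Variance-penalized Markov decision
processes. \emph{Mathematics of Operations Research} 14, 147--161.

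\bibitem[Huang and Kallenberg(1994)]{Huang94}
Huang Y, Kallenberg LCM (1994). On finding optimal policies for Markov
decision chains: A unifying framework for mean-variance-tradeoffs.
\emph{Mathematics of Operations Research} 19, 434--448.

\bibitem[Kelner and Nikolova(2007)]{Kelner07}
Kelner JA, Nikolova E (2007). On the hardness and smoothed complexity of
quasi-concave minimization. \emph{Proceedings of FOCS}.

\bibitem[Loff and Skomra(2024)]{Loff24}
Loff B, Skomra M (2024). Smoothed analysis of deterministic discounted and
mean-payoff games. arXiv:2402.03975.

\bibitem[Mannor and Tsitsiklis(2011)]{Mannor11}
Mannor S, Tsitsiklis JN (2011). Mean-variance optimization in Markov decision
processes. \emph{Proceedings of ICML}. arXiv:1104.5601.

\bibitem[Markowitz(1952)]{Markowitz52}
Markowitz H (1952). Portfolio selection. \emph{Journal of Finance} 7, 77--91.

\bibitem[Moitra and O'Donnell(2012)]{Moitra12}
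Moitra A, O'Donnell R (2012). Pareto optimal solutions for smoothed analysts.
\emph{SIAM Journal on Computing} 41, 1266--1284.

\bibitem[Pardalos and Vavasis(1991)]{Pardalos91}
Pardalos PM, Vavasis SA (1991). Quadratic programming with one negative
eigenvalue is NP-hard. \emph{Journal of Global Optimization} 1, 15--22.

\bibitem[Puterman(1994)]{Puterman94}
Puterman ML (1994). \emph{Markov Decision Processes: Discrete Stochastic
Dynamic Programming}. Wiley.

\bibitem[Sobel(1994)]{Sobel94}
Sobel MJ (1994). Mean-variance tradeoffs in an undiscounted MDP.
\emph{Operations Research} 42, 175--183.

\bibitem[Spielman and Teng(2004)]{Spielman04}
Spielman DA, Teng SH (2004). Smoothed analysis of algorithms: Why the simplex
algorithm usually takes polynomial time. \emph{Journal of the ACM} 51,
385--463.

\bibitem[Xia(2016)]{Xia16}
Xia L (2016). Optimization of Markov decision processes under the variance
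criterion. \emph{Automatica} 73, 269--278.

\bibitem[Xia(2020)]{Xia20}
Xia L (2020). Risk-sensitive Markov decision processes with combined metrics
of mean and variance. \emph{Production and Operations Management} 29,
2808--2827.

\bibitem[Xia and Ma(2023)]{XiaMa}
Xia L, Ma S (2023). Global algorithms for mean-variance optimization in Markov
decision processes. arXiv:2302.13710, whose numbering we use. Journal version:
\emph{Mathematics of Operations Research}, doi:10.1287/moor.2023.0176.

\bibitem[Xia and Yu(2025)]{XiaYu25}
Xia L, Yu Z (2025). Mean-variance optimization and algorithm for
finite-horizon Markov decision processes. arXiv:2507.22327.

\bibitem[Yarotsky(2017)]{Yarotsky17}
Yarotsky D (2017). Error bounds for approximations with deep ReLU networks.
\emph{Neural Networks} 94, 103--114.

\bibitem[Zhang et~al.(2021)]{Zhang21}
Zhang S, Liu B, Whiteson S (2021). Mean-variance policy iteration for
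risk-averse reinforcement learning. \emph{Proceedings of AAAI}.
arXiv:2004.10888.

\end{thebibliography}

\end{document}
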